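# How Many Domains Does a Bottleneck Need? Invariance Penalties and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization methods minimize an invariance penalty on the training domains and rely on it staying small on unseen ones. In this paper, we characterize how many training domains this requires for nonlinear encoders. Domains are i.i.d. noisy renderings of a domain-free latent, and an instance has at most $n$ bits of entropy and reveals at most one bit about its domain. We consider every continuous per-domain penalty on a fixed compact representation space, at constant accuracy and in the worst case over models and encoder classes. The answer is governed by the number $q$ of views of one latent needed to evaluate the penalty. Up to constants in the parameters, it equals the number of message bits of the best $q$-query locally decodable code of length $2^n$. Hence one-view penalties need $O(1)$ domains, two-view penalties such as Barlow Twins need $\Theta(n)$, and all others need at least $2^{2^{c\sqrt{\log n}}}$. For the information bottleneck penalty $H(Z|X)-\lambda H(Z)$, we prove the last bound even when the learner may use all deterministic encoders. Lastly, we show that a two-view objective with a wider bottleneck retains as much latent information from $O(n)$ domains.

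## 1 Introduction

A neural encoder can fit features that look invariant on the training domains by accident. More data from the same domains does not expose such features. Only more domains do, and domains are expensive to collect. The number of domains that an invariance penalty needs is therefore a basic measure of its usefulness.

For linear encoders, Arjovsky et al. (2019) bound this number for invariant risk minimization, and they leave the nonlinear case open. Ahuja et al. (2021) add an entropy penalty. *A Rate-Distortion Approach to Domain Generalization* (henceforth the Twins paper) asks the representation $Z$ to keep information about a domain-free latent $X$, which leads to the information bottleneck (IB) penalty $H(Z|X)-\lambda H(Z)$. Its guarantee concerns a linear structural equation model. For deep networks, it passes through a Gaussian approximation to the Barlow Twins loss (Zbontar et al., 2021), which is treated as a cheaper surrogate.

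In this paper, we show that the two objectives have very different statistical costs, and that this is one case of a general classification. Our results hold under Assumptions 1 and 2 below, at constant accuracy.

- **A classification of all continuous per-domain penalties** (Theorem 3.1). In the worst case over encoder classes, minimizing a $q$-view penalty needs as many domains as a $q$-query locally decodable code has message bits. Polynomially many domains suffice if and only if the penalty is a function of the law of two views.
- **A lower bound for the IB objective over all deterministic encoders** (Theorem 3.2). No algorithm can minimize it from polynomially many domains, even if every domain has the same instance distribution. Moreover, an encoder can be highly informative on any prescribed subset of superpolynomially many domains and almost uninformative on the rest (Theorem 3.3).
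- **A guarantee for twins without Gaussianity** (Theorem 3.4). From $O(n)$ domains, a two-view objective selects a constant number of finite-valued encoders that together retain as much latent information as the best single one, up to $\varepsilon$.

## 2 Preliminary on Domain Generalization

Logarithms are in base 2, and $h$ is the binary entropy function. We write $H^e$ and $I^e$ for quantities computed within a fixed domain $e$.

**Assumption 1** (Domain transformation model). *The latent $X$ has the same law in every domain $e\in\mathcal E_{\rm all}$. The observed instance is $X^e=G(X,e,W)\in\mathcal X$, where $W$ is independent noise. The sets of latents, domains and instances are finite, of arbitrary sizes.*

This is the model of the Twins paper, with the noise of its structural equations written into $G$. Instances that share $(X,e)$ and have independent noises are called *views*.

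**Assumption 2** (Rate and overlap). *Domains are drawn from a distribution $\pi$, independently of $(X,W)$. For $e\sim\pi$, we have $H(X^e)\le n$ and $I(X^e;e)\le1$, where $n\ge1$.*

The second condition excludes the trivial obstruction of many domains with disjoint supports. Any other constant can replace 1.

Fix a compact metric space $\mathcal Z$, such as a finite set or a cube. An *encoder* is any map $\Phi:\mathcal X\to\mathcal Z$, and $Z^e=\Phi(X^e)$. The *profile* $\Pi^e_\Phi$ is the law of the random probability measure $\mathbb P(Z^e\in\cdot\,|X)$. A *penalty* is a weakly continuous real function $F$ on the compact space $\mathcal P(\mathcal P(\mathcal Z))$ of profiles. Define

$$L_\pi(\Phi)=\mathbb E_{e\sim\pi}F(\Pi^e_\Phi),\qquad \widehat L(\Phi)=\frac1m\sum_{i=1}^mF(\Pi^{e_i}_\Phi).$$

**Problem 2.1** (Domain complexity). *A learner knows the model and a class $\mathcal H$ of encoders, but not $\pi$. It receives $e_1,\dots,e_m$ drawn i.i.d. from $\pi$ and outputs $\widehat\Phi\in\mathcal H$. Let $m_F(n,\varepsilon)$ be the least $m$ such that, for every model and class, some learner achieves*

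$$\mathbb E\,L_\pi(\widehat\Phi)\le\inf_{\Phi\in\mathcal H}L_\pi(\Phi)+\varepsilon$$

*for every $\pi$ satisfying Assumption 2. Determine $m_F(n,\varepsilon)$.*

The learner has unlimited computation and knows each training domain exactly.

Next, we recall the codes that appear in the answer. A map $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^N$ is a *$(q,\eta)$-locally decodable code* (LDC) if each message bit $y_i$ has a randomized decoder with the following property. On any word within Hamming distance $\eta N$ of $\mathrm{Enc}(y)$, it reads at most $q$ coordinates, nonadaptively, and returns $y_i$ with probability at least $\frac12+\eta$. Let $k_q(n,\eta)$ be the largest $k$ achievable with $N\le2^n$. We use three known results.

**Fact 1.** For every small enough fixed $\eta$:

- $k_1(n,\eta)=O(1)$ (Katz & Trevisan, 2000);
- $k_2(n,\eta)=\Theta(n)$ (the Hadamard code; Kerenidis & de Wolf, 2004);
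- $k_3(n,\eta)\ge2^{2^{c\sqrt{\log n}}}$ for some $c>0$ and all large $n$ (Ball et al., 2026, Theorem 3).

The older codes of Efremenko (2012) give $k_3(n,\eta)\ge n^{c\log n/\log\log n}$, which already suffices for every "superpolynomial" statement below.

**Fact 2** (Katz & Trevisan, 2000). A $(q,\eta)$-LDC has $q$-query decoders that succeed with probability at least $\frac12+\eta$ on uncorrupted codewords and read each coordinate with probability at most $q/(\eta N)$.

**Fact 3** (Briët et al., 2019, Theorem 1.4). Call $f(w)=\sum_{T\ne\emptyset}a_T\prod_{v\in T}w_v$ on $\{\pm1\}^N$ *smooth* if $\sum_{T\ni v}|a_T|\le1/N$ for every $v$. Suppose i.i.d. smooth functions $f_1,\dots,f_m$ of degree at most $q$ satisfy $\mathbb E\|\frac1m\sum_i(f_i-\mathbb Ef_i)\|_\infty\ge\xi$. Then there is a $(q,\Omega(\xi))$-LDC of length $N$ with $\Omega(\xi^2m/\log(1/\xi))$ message bits.

## 3 Method

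### 3.1 View Number & Information Bottleneck Principle

The encodings of $q$ views have the joint law

$$\Pi^{(q)}=\int p^{\otimes q}\,\Pi(dp).$$

The *view number* $\operatorname{vn}(F)$ is the least $q\ge0$ such that $F(\Pi)$ is determined by $\Pi^{(q)}$. It is $\infty$ if no such $q$ exists.

For finite-valued encoders and $0<\lambda<1$, the IB penalty of the Twins paper (its Equations (6) and (8)) is

$$L^e_{IB}(\Phi)=H^e(Z^e|X)-\lambda H^e(Z^e)=(1-\lambda)H^e(Z^e)-I^e(Z^e;X).\tag{1}$$

Its view number is infinite, while that of Barlow Twins is two (Section 4).

### 3.2 Theoretical Guarantee

Our first main theorem identifies the domain complexity of every penalty.

**Theorem 3.1.** *Let $F$ be a penalty and $q\ge1$ an integer.*

*(a) Suppose $\operatorname{vn}(F)\le q$. For every $\varepsilon>0$ there are $C,\eta>0$, depending only on $F,q,\varepsilon$, such that*

$$m_F(n,\varepsilon)\le C\big(1+k_q(Cn,\eta)\big).$$

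*With at least this many domains, Assumptions 1 and 2 imply $\mathbb E\sup_\Phi|\widehat L(\Phi)-L_\pi(\Phi)|\le\varepsilon/3$, where the supremum is over all encoders into $\mathcal Z$. If $\operatorname{vn}(F)=\infty$, the same holds for some $q=q(F,\varepsilon)$.*

*(b) Suppose $\operatorname{vn}(F)\ge q$. For every $\eta\in(0,\frac12]$ there is $\varepsilon>0$ such that, for all large $n$,*

$$m_F(n,\varepsilon)\ge\tfrac12\,k_q(n/2,\eta).$$

*For $q\ge2$, this holds on models in which all domains have the same instance distribution.*

By Fact 1, for every small enough fixed $\varepsilon$,

$$m_F(n,\varepsilon)\ \text{ is }\ \begin{cases}O(1)&\text{if }\operatorname{vn}(F)\le1,\\ \Theta(n)&\text{if }\operatorname{vn}(F)=2,\\ \text{at least }2^{2^{c\sqrt{\log n}}}\text{ for large }n&\text{if }\operatorname{vn}(F)\ge3.\end{cases}\tag{2}$$

*Sketch of Proof.* Appendix A contains the full proof. For (a), we approximate $F$ by a polynomial in $q$-view correlations and apply Fact 3. For (b), we show that any penalty not determined by $q-1$ views must react to the parity of $q$ hidden signs. We let a latent be a query tuple of a decoder, a view be one of its queries, and an encoder be a codeword. Each message bit then controls the penalty in a different domain. $\square$

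Part (b) uses a particular class of encoders. For the IB penalty, one might hope that a learner free to choose any encoder could avoid this class. Our second main theorem rules this out.

**Theorem 3.2.** *For every $\lambda\in(0,1)$, $q\ge1$ and $\eta\in(0,\frac12]$, there is $\varepsilon>0$ with the following property. For all large $n$, there is a model whose domains share one instance distribution on $\{0,1\}^n$, such that every learner using $m\le\varepsilon\,k_q(n/2,\eta)$ domains has, for some $\pi$,*

$$\mathbb E\Big[\mathbb E_{e\sim\pi}L^e_{IB}(\widehat\Phi)\Big]\ge\min_\Phi\mathbb E_{e\sim\pi}L^e_{IB}(\Phi)+\varepsilon.$$

*Both the learner and the minimum range over all deterministic encoders with arbitrary output sets. The minimum is attained by an encoder with three values.*

*Sketch of Proof.* Appendix B contains the full proof. We add latents, common to all domains, on which $H(Z|X)$ becomes a three-terminal cut problem. Its optimal solutions are the encoders that store one sign per code position. Every other encoder can be replaced by one of these without increasing the penalty in any domain. $\square$

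Taking $q=3$ gives the lower bound $2^{2^{c\sqrt{\log n}}}$. Together with Theorem 3.1(a), we also get an equivalence for any fixed finite $\mathcal Z$ with $|\mathcal Z|\ge3$. Minimizing (1) over all encoders into $\mathcal Z$ needs $2^{\Omega(n)}$ domains at some constant accuracy if and only if constant-query LDCs of polynomial length exist.

The accuracy in Theorem 3.2 is a small constant. The next theorem shows that the gap between training and unseen domains can grow linearly with the rate.

**Theorem 3.3.** *There are $c,R_0>0$ such that the following holds for all large $n$ and all integers $R_0\le R\le\sqrt n$. Some model has at least $2^{2^{c\sqrt{\log n}}}$ domains, all with the same instance distribution on $\{0,1\}^n$, and for every set $S$ of domains it admits an encoder into $\{0,1\}^R$ with $H^e(Z^e)=R$ for all $e$ and*

$$I^e(Z^e;X)\ge cR\quad(e\in S),\qquad I^e(Z^e;X)\le2^{-cR}\quad(e\notin S).$$

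The proof is in Appendix C.

### 3.3 Twin Bottleneck

Two-view statistics can still recover latent information if we allow a larger rate. For two views $X_1^e,X_2^e$, define the *twin information*

$$J(\Psi)=\mathbb E_{e\sim\pi}I^e\big(\Psi(X^e_1);\Psi(X^e_2)\big),$$

and let $\widehat J$ be the corresponding average over the training domains. Starting from a constant $\Psi_0$, set

$$\Psi_t=(\Psi_{t-1},\Phi_t),\qquad\Phi_t\in\arg\max_{\Phi\in\mathcal H}\widehat J\big((\Psi_{t-1},\Phi)\big).\tag{3}$$

**Theorem 3.4.** *Let $\mathcal Z$ be finite and $\varepsilon>0$. There are $T$ and $C$, depending only on $|\mathcal Z|$ and $\varepsilon$, such that under Assumptions 1 and 2, for every class $\mathcal H$ and $m\ge Cn$, with probability at least $1-\varepsilon$,*

$$\mathbb E_{e\sim\pi}I^e\big(\Psi_T(X^e);X\big)\ge\max_{\Phi\in\mathcal H}\mathbb E_{e\sim\pi}I^e\big(\Phi(X^e);X\big)-\varepsilon.$$

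The proof is in Appendix D. Procedure (3) never observes the latent. It is consistent with Theorem 3.2 because the IB penalty would charge it for the extra rate.

## 4 Examples

Table 1 applies (2) to common penalties. For real-valued encoders, $\mathcal Z=[-1,1]^{d_Z}$ and covariances are regularized by adding $\tau I$ with $\tau>0$, so that the penalties are continuous.

| Penalty in each domain | View number | Domains |
|---|---|---|
| Entropy $H(Z)$ (Ahuja et al., 2021) | 1 | $O(1)$ |
| Barlow Twins on two views | 2 | $\Theta(n)$ |
| Twin information | 2 | $\Theta(n)$ |
| IB penalty (1) | $\infty$ | superpolynomial |
| Gaussian bottleneck $\mathbb E_X\log\det\Sigma_{Z\mid X}-\lambda\log\det\Sigma_Z$ | $\infty$ | superpolynomial |

Table 1: Worst-case domain complexity at small constant accuracy.

The first three rows are immediate. For the others, let $q\ge2$ be even and $t\in[-1,1]$. Let the latent $\sigma\in\{\pm1\}^q$ have law $2^{-q}(1+t\sigma_1\cdots\sigma_q)$, and let $Z=\sigma_j$ for a uniform $j$. Any $q-1$ of the signs are uniform, so $\Pi^{(q-1)}$ does not depend on $t$. With $u=\frac1q\sum_j\sigma_j$,

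$$h\Big(\frac{1+u}2\Big)=1-\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)\ln2}.$$

For uniform signs, $\mathbb E[\sigma_1\cdots\sigma_q\,u^{2l}]$ is nonnegative, and it is positive when $2l=q$. Hence

$$H(Z|X)=\bar h_q-\gamma_qt\quad\text{for constants }\bar h_q\text{ and }\gamma_q>0.\tag{4}$$

Since $q$ is arbitrarily large, the IB penalty has infinite view number. The same argument applies to the Gaussian bottleneck, because every nonconstant even Taylor coefficient of $\log(\tau+1-u^2)$ is negative.

For $q=4$, the channel at $t=1$ is an erasure channel with $H(Z|X)=\frac34$. At $t=-1$ it is a binary symmetric channel with $H(Z|X)=h(\frac14)\approx0.811$. No twin statistic distinguishes them.

## 5 Related Work

### 5.1 Relation to Invariant Risk Minimization

Arjovsky et al. (2019), Ahuja et al. (2021) and the Twins paper prove prediction guarantees in linear models. Our results do not contradict them. We study a prior question for nonlinear encoders, namely whether the penalty itself can be minimized on unseen domains. Dwork et al. (2025) characterize the number of domains needed for low prediction error by a shattering dimension of the given class and domain family. We evaluate the worst case for each penalty as a function of the instance entropy.

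Objective (1) is a deterministic information bottleneck (Strouse & Schwab, 2017). Bruno & Vaccaro (2026) show that the information bottleneck is NP-hard. Our lower bounds are statistical and apply to computationally unbounded learners.

### 5.2 Relation to Locally Decodable Codes

The closest work is Briët et al. (2019), who discovered the link between LDCs and the failure of uniform laws of large numbers. Our upper bound is a reduction to their theorem. In the other direction, they build a function class from the decoders of a code and show that its empirical means converge slowly. In Theorem 3.1(b), the penalty is prescribed and arbitrary, and the bound holds for all learners. In Theorem 3.2, the encoder class is unrestricted as well.

The use of three terminals to enforce constraints through cuts comes from Dahlhaus et al. (1994). The amplification in Theorem 3.3 is leftover hashing (Impagliazzo et al., 1989).

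### 5.3 Relation to Contrastive-Based Domain Generalization

The $O(n)$ case of (2) belongs to the spectral sampling phenomenon of Alon & Roichman (1994). Tahmasebi & Weber (2025) show in this spirit that $O(\log|G|)$ elements of a finite group $G$ enforce approximate symmetry. Our classification shows that no continuous penalty beyond two views has even a polynomial bound.

Twin information is the objective of Ji et al. (2019), and Lin & Mei (2025) relate contrastive losses to approximate sufficiency. Theorem 3.4 uses an entropy increment argument in the style of Tao (2006).

## 6 Conclusion

In this work, we classified continuous per-domain penalties by the number of domains they need under a rate and overlap assumption. The penalties with polynomial worst-case domain complexity are exactly the functions of the twin law. This gives a statistical reason to prefer Barlow Twins to the information bottleneck from which it is derived.

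The lower bounds are worst-case and asymptotic, and they concern the penalty rather than a downstream risk. Theorem 3.2 does not cover stochastic encoders. Finding the exact growth for three or more views is equivalent to the open problem of the optimal length of constant-query LDCs.

## A Proof of Theorem 3.1

We first put a code into a form with uniform queries and an almost exact advantage.

**Lemma A.1.** *Let $t_0=\eta^2/(q2^q)$ and $\delta>0$. Given a $(q,\eta)$-LDC with $k$ message bits and length $N$, there are:*

- *a set $V$ with $|V|\le2N\lceil2\delta^{-2}\ln(4N)\rceil$;*
- *random tuples $\omega_i=(v_1,\dots,v_q,s)\in V^q\times\{\pm1\}$, for $i\in[k]$, in which each $v_j$ is uniform on $V$;*
- *functions $\chi_y:V\to\{\pm1\}$, for $y\in\{\pm1\}^k$,*

*such that $\beta_i(\chi):=\mathbb E_{\omega_i}[s\prod_j\chi(v_j)]$ satisfies $|\beta_i(\chi_y)-t_0y_i|\le\delta$ for all $i$ and $y$.*

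*Proof.* Let $f_i(w)=\sum_{|T|\le q}a_T\prod_{v\in T}w_v$ be the expected output of the $i$th decoder of Fact 2, so $y_if_i(\mathrm{Enc}(y))\ge2\eta$. Given its coins, the decoder has at most $2^q$ nonzero Fourier coefficients, each of size at most 1. Hence

$$\sum_T|a_T|\le2^q,\qquad\sum_{T\ni v}|a_T|\le\frac{q2^q}{\eta N}.$$

Append $N$ dummy positions with value $+1$ to every codeword, and put $\kappa=\eta/(q2^{q+1})$. With probability $\kappa|a_T|$, list the elements of $T$, pad the list to length $q$ with uniform dummy positions, and set $s=\operatorname{sign}(a_T)$.

So far, each $v_j$ gives mass at most $1/(2N)$ to each position. With the remaining probability, draw each $v_j$ in proportion to the mass it still lacks to be uniform, and let $s$ be an independent fair sign. Now each $v_j$ is uniform, and the bias $b_i(y)$ of the codeword of $y$ equals $\kappa f_i(\mathrm{Enc}(y))$. Thus $y_ib_i(y)\ge t_0$.

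For $w\in\mathbb R^k$, taking $y$ to be the sign pattern of $w$ gives $\langle w,b(y)\rangle\ge t_0\|w\|_1$. By separation, the convex hull of the vectors $b(y)$ contains $[-t_0,t_0]^k$.

Fix $y$, write $t_0y$ as a convex combination of these vectors, and sample $M=\lceil2\delta^{-2}\ln(4N)\rceil$ messages from the combination. The code is injective, so $k\le N$. By Hoeffding's inequality and a union bound, some outcome $y^1,\dots,y^M$ has $\|\frac1M\sum_ub(y^u)-t_0y\|_\infty\le\delta$. Take $V=[2N]\times[M]$, attach one common uniform $u\in[M]$ to all $q$ queries, and set $\chi_y(v,u)=\mathrm{Enc}(y^u)_v$. $\square$

For $\ell\ge q$ and $t\in[-1,1]$, let $D_t$ be the law $2^{-\ell}(1+t\sigma_1\cdots\sigma_q)$ on $\{\pm1\}^\ell$. The next lemma says that a penalty which needs $q$ views detects a parity of $q$ signs.

**Lemma A.2.** *Suppose $\operatorname{vn}(F)\ge q$, and let $t_0\in(0,1]$. There are $\ell\ge q$ and a finitely supported random pair $(a^+,a^-)\in\mathcal Z^\ell\times\mathcal Z^\ell$ with the following property. If $\sigma\sim D_t$ is independent of the pair and $\Pi_t$ is the law of the measure $\frac1\ell\sum_j\delta_{a_j^{\sigma_j}}$, then $F(\Pi_{t_0})<F(\Pi_{-t_0})$.*

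*Proof.* For a law $Q$ on $\mathcal Z^\ell$, let $\widetilde F(Q)$ be the value of $F$ at the law of the empirical measure of $z\sim Q$.

*Discretization.* Choose $\Pi,\Pi'$ with equal $(q-1)$-view laws and $F(\Pi)\ne F(\Pi')$. Obtain $Q,Q'$ from their $\ell$-view laws by rounding each coordinate to a finite net $\mathcal Z_0$. By the law of large numbers and continuity, $\widetilde F(Q)\ne\widetilde F(Q')$ when $\ell$ is large and the net is fine. This persists when both are mixed with the same small amount of the uniform law on $\mathcal Z_0^\ell$. Thus $Q$ and $Q'$ have full support and the same marginals on every set of fewer than $q$ coordinates.

*Decomposition into cubes.* Fix $o\in\mathcal Z_0$. A *cube* is a signed measure

$$\Delta=\bigotimes_{j\in T}(\delta_{z_j}-\delta_o)\otimes\bigotimes_{j\notin T}\delta_{z_j},\qquad|T|=q,\quad z_j\ne o\text{ for }j\in T.$$

It has $2^q$ atoms, each of weight $\pm1$.

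Expand $Q'-Q$ in the tensor power of the basis $\{\delta_o\}\cup\{\delta_z-\delta_o:z\ne o\}$. Consider the basis element with factors $\delta_{z_j}-\delta_o$ on a set $T$ and $\delta_o$ elsewhere. Its coefficient is the mass that $Q'-Q$ gives to the event that the coordinates in $T$ equal $(z_j)_{j\in T}$. This vanishes for $|T|<q$. For $|T|\ge q$, expanding all but $q$ of the differences writes the basis element as a signed sum of cubes. So $Q'-Q$ is a linear combination of cubes.

*Choice of one cube.* We can therefore join $Q$ to $Q'$ by finitely many short steps, each parallel to a cube, staying among laws of full support. The value of $\widetilde F$ changes on some step. Let $\theta>0$ bound all point masses from below along that step. By subdividing it, we find a law $Q^*$ on the step, a cube $\Delta$ and $0<w\le\theta$ with

$$\widetilde F(Q^*+t_0w\Delta)\ne\widetilde F(Q^*-t_0w\Delta).$$

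Since $\widetilde F$ is invariant under permutations of coordinates, we may take $T=[q]$.

With probability $2^qw$, put $a^+=z$ and $a^-=(o,\dots,o,z_{q+1},\dots,z_\ell)$. Otherwise, draw $a^+=a^-$ in proportion to the nonnegative measure $Q^*-w|\Delta|$. The vector $(a_j^{\sigma_j})_j$ then has law

$$Q^*-w|\Delta|+w(|\Delta|+t\Delta)=Q^*+tw\Delta.$$

Exchanging $a_1^+$ and $a_1^-$ replaces $t$ by $-t$, so we can order the two values as claimed. $\square$

**The parity model.** Fix the objects of Lemma A.1 and $\ell\ge q$. The domains are the pairs $(i,b)\in[k]\times\{\pm1\}$. The latent consists of independent $\omega_1,\dots,\omega_k$ and $r\sim D_1$. In domain $(i,b)$, write $\omega_i=(v_1,\dots,v_q,s)$, set $v_j=v_1$ for $j>q$, and put $r'=(bsr_1,r_2,\dots,r_\ell)$. The instance is $(v_j,r'_j)$, where the noise $j$ is uniform on $[\ell]$.

For $q\ge2$, the instance is uniform on $V\times\{\pm1\}$ in every domain, even given $j$.

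Let $\chi:V\to\{\pm1\}$ be arbitrary and put $\sigma_j=r'_j\chi(v_j)$. Given $\omega_i$, the vector $\sigma$ is uniform subject to $\sigma_1\cdots\sigma_q=bs\prod_{j\le q}\chi(v_j)$. Hence

$$\sigma\sim D_t\quad\text{with }t=b\,\beta_i(\chi).\tag{5}$$

For $y\in\{\pm1\}^k$, let $\pi_y$ be uniform on the domains $\{(i,y_i):i\in[k]\}$. If $y$ is uniformly random, then given the training domains and the learner's coins, the bits $y_i$ at unsampled indices remain uniform.

*Proof of Theorem 3.1(b).* Take $k=k_q(n/2,\eta)$, and apply Lemma A.2 with the constant $t_0$ of Lemma A.1. Put $f(t)=F(\Pi_t)$ and $\gamma=f(-t_0)-f(t_0)>0$. In Lemma A.1, choose $\delta$ so that $|f(t)-f(t')|\le\gamma/16$ whenever $|t-t'|\le\delta$. None of these constants depends on $n$.

In the parity model, add an independent pair $(a^+,a^-)$ to the latent and add $(a_j^+,a_j^-)$ to the instance. There are $O(|V|)\le2^n$ instances for large $n$. For $q\ge2$, their law is the same in every domain. For $q=1$, this is true after deleting one sign, so $I(X^e;e)\le1$. Assumption 2 therefore holds for every $\pi$.

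Let $\mathcal H$ consist of the encoders $\Phi_{y'}(v,r,a^+,a^-)=a^{r\chi_{y'}(v)}$. By (5), the penalty of $\Phi_{y'}$ in domain $(i,y_i)$ is within $\gamma/16$ of $f(t_0y_iy'_i)$.

Suppose $m\le k/2$ and $y$ is uniform. The learner's output $y'$ then differs from $y$ in at least $k/4$ coordinates in expectation. Its expected excess over $\Phi_y$ under $\pi_y$ is at least $\gamma/4-\gamma/8$. Some $y$ attains this bound, so we may take $\varepsilon=\gamma/10$. $\square$

*Proof of Theorem 3.1(a).* For continuous $g_1,\dots,g_q:\mathcal Z\to[-1,1]$, define the *correlation*

$$U(\Pi)=\int g_1\otimes\cdots\otimes g_q\,d\Pi^{(q)}.$$

*Reduction to correlations.* Correlations are continuous and together determine $\Pi^{(q)}$. By the Stone–Weierstrass theorem, $F$ is uniformly within $\varepsilon/12$ of a polynomial $P$ in finitely many correlations $U_1,\dots,U_d$. If $\operatorname{vn}(F)=\infty$, we use correlations of all orders, which determine $\Pi$, and pad the finitely many selected ones to a common order $q$.

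With independent fair signs $\varsigma_i$, let

$$\mathfrak R(U)=\mathbb E\sup_\Phi\Big|\frac1m\sum_i\varsigma_iU(\Pi_\Phi^{e_i})\Big|.$$

This quantity is subadditive. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) gives $\mathfrak R(U^2)\le4\|U\|_\infty\mathfrak R(U)$ for any bounded $U$. Using $4ab=(a+b)^2-(a-b)^2$ and symmetrization, we get

$$\mathbb E\sup_\Phi|\widehat L-L_\pi|\le\frac\varepsilon6+C_P\Big(m^{-1/2}+\max_l\mathfrak R(U_l)\Big).\tag{6}$$

*Truncation.* Fix one correlation $U$ and $\delta\in(0,\frac14)$. Let $\mu_e$ be the instance law in domain $e$, and let $\mu=\mathbb E_e\mu_e$. Call $(e,x)$ *good* if

$$\mu(x)\ge2^{-n/\delta}\quad\text{and}\quad\mu_e(x)\le2^{2/\delta}\mu(x).$$

By Markov's inequality, the first condition fails with probability at most $\delta$. The negative part of $\log(\mu_e/\mu)$ has mean at most $\max_{0<s\le1}s\log(1/s)<1$. Its positive part therefore has mean at most 2, and the second condition also fails with probability at most $\delta$.

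*Smoothness.* Split each $x$ with $\mu(x)\ge2^{-n/\delta}$ into $\lceil2^{n/\delta}\mu(x)\rceil$ cells. This gives at most $2^{n/\delta+1}$ cells. Let the $j$th view choose a uniform cell $c_j$ of its instance, and define

$$f_e(w)=\mathbb E\Big[\mathbf 1\{\text{all }q\text{ views are good}\}\prod_{j=1}^qw_{j,c_j}\ \Big|\ e\Big].$$

This is a multilinear form of degree $q$ in $N\le2q2^{n/\delta}$ variables. The coefficients involving any one variable sum to at most $2^{2/\delta}2^{-n/\delta}\le A/N$, where $A=2q2^{2/\delta}$. So the random functions $\varsigma_if_{e_i}/A$ are i.i.d., smooth and centered.

Apply Fact 3 with $\xi=\delta/A$. There are $C,\eta$, depending only on $q$ and $\delta$, such that $m\ge C(1+k_q(Cn,\eta))$ implies

$$\mathbb E\Big\|\frac1m\sum_i\varsigma_if_{e_i}\Big\|_\infty\le\delta.$$

By multilinearity, the same bound holds with the supremum over $w\in[-1,1]^N$.

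Given $\Phi$, set $w_{j,c}=g_j(\Phi(x))$ for each cell $c$ of $x$. Then $|f_e(w)-U(\Pi_\Phi^e)|$ is at most $q$ times the $\mu_e$-mass of the instances that are not good. Hence $\mathfrak R(U)\le(2q+1)\delta$.

For small $\delta$ and large $C$, the right side of (6) is at most $\varepsilon/3$. An $\varepsilon/3$-approximate minimizer of $\widehat L$ over $\mathcal H$ then solves Problem 2.1. $\square$

## B Proof of Theorem 3.2

Since $k_q$ is nondecreasing in $q$, assume that $q$ is even. Take $k=k_q(n/2,\eta)$, apply Lemma A.1 with $\delta=t_0/2$, and use the parity model with $\ell=q$. We call the values of an encoder *colors*.

The instances are three *anchors* $o_0,o_1,o_2$, indexed modulo 3, and the *nodes* $(v,p)\in V\times\mathbb Z_6$. For large $n$ they fit in $\{0,1\}^n$. For each $v$, define a graph $\Gamma_v$ of total weight 42:

- the six *hexagon edges* join $(v,p)$ to $(v,p+1)$ and have weight 1;
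- the twelve *spokes* join $(v,p)$ to $o_p$ and to $o_{p+1}$ and have weight 3.

**Lemma B.1.** *Suppose $o_p$ has color $p\bmod3$. In any coloring of the nodes, with any colors, the edges of $\Gamma_v$ with differently colored endpoints have total weight at least 21. Exactly two colorings attain 21. Both use each of the colors $0,1,2$ on two nodes. One colors $((v,0),(v,3))$ by $(1,0)$, and the other by $(0,1)$.*

*Proof.* Call $\{p,p+1\}\bmod3$ the *list* of $(v,p)$. A node pays 3 on its spokes if its color is in its list, and 6 otherwise.

Suppose all colors are in their lists. The hexagon edge from $p$ to $p+1$ is uncut only if both ends have color $p+1\bmod3$. So the uncut hexagon edges form a matching, and the cost is at least $18+3$. Equality holds exactly for the two perfect matchings, which give the stated colorings.

Now suppose $d\ge1$ nodes are colored outside their lists. Recoloring them within their lists saves $3d$ on spokes and loses at most $2d$ on the hexagon. So the cost was at least 22. $\square$

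Call an encoder *regular* if $o_p$ has color $p$ and every $\Gamma_v$ is colored optimally.

**The model.** Choose $0<\lambda_0\le\lambda$ so small that $\theta=\lambda_0/2$ satisfies $h(\theta)\le10^{-3}$. In particular, $\lambda_0\le10^{-3}$. Put $\zeta=1/(200q)$. A *structured* latent is of one of two kinds:

- With probability $1-\zeta$, it is an edge of $\Gamma_v$, with $v$ uniform and the edge chosen in proportion to its weight. The instance is a uniform endpoint.
- With probability $\zeta$, it is a latent of the parity model. The instances $(v,+1)$ and $(v,-1)$ are displayed as the nodes $(v,0)$ and $(v,3)$.

The resulting instance law $\mu_1$ is the same in all domains. The full latent is of one of three kinds:

- With probability $1-\theta$, it is a uniform anchor, displayed without noise.
- With probability $\theta\lambda_0$, it is a blank symbol, and the instance is drawn from $\mu_1$.
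- With probability $\theta(1-\lambda_0)$, it is structured.

We first treat the penalty (1) with parameter $\lambda_0$. Let $\nu_0$ be the law of the color of a uniform anchor, and $\nu$ the law of the color under $\mu_1$. Let $S^e(\Phi)$ be the value of $H^e(Z^e|X)$ for a structured latent. The penalty equals

$$\theta(1-\lambda_0)S^e(\Phi)-\lambda_0(1-\theta)H(\nu_0)-\lambda_0K(\nu),\tag{7}$$

where

$$K(\nu)=H\big((1-\theta)\nu_0+\theta\nu\big)-(1-\theta)H(\nu_0)-\theta H(\nu).$$

This is the mutual information between the color and a Bernoulli$(\theta)$ choice between $\nu_0$ and $\nu$. Hence $0\le K\le h(\theta)$, and $K$ is convex in $\nu$.

All regular encoders have $S^e\le1$ and share one law $\nu=\nu^*$. Indeed, their color is uniform on $\{0,1,2\}$ under edge latents and uniform on $\{0,1\}$ under parity latents. In particular, $\nu^*$ gives mass at least $\frac14$ to each of the three colors.

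**Lemma B.2.** *For every encoder $\Phi$, there is a regular encoder whose penalty (7) is no larger in any domain.*

*Proof.* Suppose two anchors share a color. Then $H(\nu_0)\le\log3-\frac23$, so the penalty of $\Phi$ is at least

$$-\lambda_0(1-\theta)\big(\log3-\tfrac23\big)-\lambda_0h(\theta).$$

Any regular encoder has penalty at most $\theta-\lambda_0(1-\theta)\log3$. This is no larger, because $\frac12+h(\theta)\le\frac23(1-\theta)$.

Otherwise, rename the colors so that $o_p$ has color $p$. Let $\phi$ be the fraction of $v$ for which $\Gamma_v$ is not colored optimally. Recolor those graphs optimally to obtain a regular encoder $\Phi'$.

Given an edge latent, the entropy of the color is 1 if the edge is cut and 0 otherwise. Cut weights are integers, so Lemma B.1 shows that the recoloring saves at least $\phi/42$ on edge latents. A parity latent touches a recolored graph with probability at most $q\phi$, and its entropy under $\Phi'$ is at most 1. Thus

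$$S^e(\Phi)-S^e(\Phi')\ge\frac{(1-\zeta)\phi}{42}-\zeta q\phi\ge\frac\phi{60}.$$

The recolored nodes have $\mu_1$-mass at most $\phi$, so $\nu\ge(1-4\phi)\nu^*$ pointwise. If $4\phi<1$, convexity gives $K(\nu)\le K(\nu^*)+4\phi h(\theta)$. If $4\phi\ge1$, the same bound follows from $0\le K\le h(\theta)$.

By (7), the penalty of $\Phi$ minus that of $\Phi'$ is at least

$$\theta\phi\Big(\frac{1-\lambda_0}{60}-8h(\theta)\Big)\ge0.\qquad\square$$

*Proof of Theorem 3.2.* To pass from $\lambda_0$ to $\lambda$, put $\rho=(\lambda-\lambda_0)/(1-\lambda_0)<1$. With probability $\rho$, replace the latent by a second blank symbol, for which the instance is drawn from the overall instance law. This leaves $H(Z)$ unchanged and turns $H(Z|X)$ into $(1-\rho)H(Z|X)+\rho H(Z)$. The penalty with parameter $\lambda$ in the new model is therefore $1-\rho$ times (7).

By Lemma B.2, the minimum is attained by a regular encoder, and we may assume that the learner outputs one. Identify the colors $1,0$ with $+1,-1$. By Lemma B.1, regular encoders correspond to functions $\chi:V\to\{\pm1\}$ and act on parity instances by $(v,r)\mapsto r\chi(v)$. By (4), (5) and (7), their penalty in domain $(i,b)$ is

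$$A-B\,b\,\beta_i(\chi),\qquad B=(1-\rho)\theta(1-\lambda_0)\zeta\gamma_q>0,$$

where $A$ and $B$ do not depend on $\chi,i,b$ or $n$.

Under $\pi_y$, the function $\chi_y$ achieves at most $A-Bt_0/2$. For uniform $y$, each unsampled index contributes zero to the expectation of $\sum_iy_i\beta_i(\widehat\chi)$, and each sampled index contributes at most 1. So the learner's expected penalty is at least $A-Bm/k$.

If $m\le t_0k/4$, the expected excess is at least $Bt_0/4$ for some $y$. Take $\varepsilon=\min(1,B)\,t_0/4$. $\square$

## C Proof of Theorem 3.3

Fix a small $\eta$ and take $k=k_4(\sqrt n/4,\eta)$, which has the required size by Fact 1. Apply Lemma A.1 with $\delta=t_0/2$. Use the parity model with $\ell=q=4$ and only the domains $(i,+1)$. Put $\gamma=\gamma_4t_0/2$ and $d=\lceil R/\bar h_4\rceil$. Since $\frac34<\bar h_4<1$, we have $R\le d\le2\sqrt n$ and $R\le d\bar h_4<R+1$.

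The new latent is $X=(X_0,\alpha)$, where $X_0$ consists of $d$ independent parity latents and $\alpha$ is an independent uniform nonzero element of $\mathbb F_{2^d}$. The instance consists of $\alpha$ and independent renderings $(v^l,r^l)_{l\le d}$ of the $d$ parity latents. It has at most $d(\log|V|+2)\le n$ bits for large $n$, and its law is the same in every domain.

Given $S$, set $y_i=+1$ exactly for $i\in S$. Regard $U=(r^l\chi_y(v^l))_{l\le d}$ as an element of $\mathbb F_{2^d}$, and let $Z$ be the first $R$ coordinates of $\alpha U$ in a fixed basis. Since $U$ is uniform and independent of $\alpha$, the output $Z$ is uniform.

For $i\in S$, Equations (4) and (5) give $H(Z|X)\le H(U|X_0)\le d(\bar h_4-\gamma)$. Hence $I(Z;X)\ge\gamma R-1$.

Now let $i\notin S$. Two distinct values of $U$ give the same $Z$ with probability at most $2^{-R}$ over $\alpha$. By Jensen's inequality in $\alpha$,

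$$I(Z;X)=\mathbb E\log\big(2^R\,\mathbb P(Z|X_0,\alpha)\big)\le\mathbb E\log\big(1+2^R\,\mathbb P(U|X_0)\big).$$

The variable $-\log\mathbb P(U|X_0)$ is a sum of $d$ independent terms in $[0,2]$, each of mean at least $\bar h_4+\gamma$. By Hoeffding's inequality, it is below $R+\gamma d/2$ with probability at most $e^{-\gamma^2d/8}$. Therefore

$$I(Z;X)\le(R+1)e^{-\gamma^2d/8}+2\cdot2^{-\gamma d/2}.$$

Both claims follow for small $c$ and large $R_0$. $\square$

## D Proof of Theorem 3.4

Write $\mathcal I(\Psi)=\mathbb E_{e\sim\pi}I^e(\Psi(X^e);X)$.

**Lemma D.1.** *There is $\tau>0$, depending only on $|\mathcal Z|$ and $\varepsilon$, such that for every finite-valued $\Psi$ and every $\Phi:\mathcal X\to\mathcal Z$,*

$$J\big((\Psi,\Phi)\big)-J(\Psi)\le\tau\quad\Longrightarrow\quad\mathcal I(\Psi)\ge\mathcal I(\Phi)-\varepsilon.$$

*Proof.* Fix $e$, and put $A_j=\Psi(X^e_j)$ and $B_j=\Phi(X_j^e)$ for two views. Let $P$ be their joint law, and let $Q=P_{A_1A_2}P_{B_1|A_1}P_{B_2|A_2}$. Expanding the logarithms gives

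$$I(A_1B_1;A_2B_2)-I(A_1;A_2)=D_{\rm KL}(P\|Q)=:\Delta_e.$$

The vectors $g_j=\delta_{B_j}-P_{B_j|A_j}\in\mathbb R^{\mathcal Z}$ satisfy $\|g_j\|_2^2\le2$ and $\mathbb E_Q\langle g_1,g_2\rangle=0$.

Draw $\widetilde B$ from $P_{B_1|A_1}$ using only $A_1$. Let $p_X$ and $\widetilde p_X$ be the conditional laws of $B_1$ and $\widetilde B$ given $X$. The views are conditionally i.i.d., so Pinsker's inequality gives

$$\mathbb E\|p_X-\widetilde p_X\|_2^2=\mathbb E_P\langle g_1,g_2\rangle\le2\|P-Q\|_1\le3\sqrt{\Delta_e}.$$

By uniform continuity, there is $\Lambda>0$ with $|H(p)-H(p')|\le\varepsilon/2+\Lambda\|p-p'\|_2^2$ for all laws $p,p'$ on $\mathcal Z$. Since $\widetilde B$ and $B_1$ have the same law, data processing gives

$$I(B_1;X)-I(A_1;X)\le\mathbb E\big[H(\widetilde p_X)-H(p_X)\big]\le\frac\varepsilon2+3\Lambda\sqrt{\Delta_e}.$$

Average over $e$, apply Jensen's inequality, and take $\tau=(\varepsilon/(6\Lambda))^2$. $\square$

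*Proof of Theorem 3.4.* Let $T=\lceil2\log|\mathcal Z|/\tau\rceil$. Twin information is a penalty on $\mathcal Z^T$ with view number at most two. By Theorem 3.1(a), Fact 1 and Markov's inequality, $m\ge Cn$ ensures that, with probability at least $1-\varepsilon$, we have $|\widehat J-J|\le\tau/4$ on all concatenations of at most $T$ encoders. On this event, each step of (3) increases $J$ by at least the best available increase minus $\tau/2$.

Suppose that at some step $t$ the best available increase is at most $\tau$. Then Lemma D.1 gives $\mathcal I(\Psi_T)\ge\mathcal I(\Psi_{t-1})\ge\mathcal I(\Phi)-\varepsilon$ for every $\Phi\in\mathcal H$.

Otherwise, every step gains at least $\tau/2$. By data processing, for every $\Phi\in\mathcal H$,

$$\mathcal I(\Psi_T)\ge J(\Psi_T)\ge\frac{T\tau}2\ge\log|\mathcal Z|\ge\mathcal I(\Phi).\qquad\square$$
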